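\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{sass}{Standing Assumption}

\title{\LARGE \bf Discounted LQR: a telescoping proof of a sufficient
stability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the discounted linear quadratic regulator for stabilizable
discrete-time systems with positive definite weights. De Brusse, Daafouz,
Granzotto, Postoyan and Ne\v si\'c found a matrix inequality on the optimal
value function that is sufficient for the optimal feedback law to be
stabilizing. They proved it by a spectral argument. We give a direct proof of
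the same theorem in a few lines: once the optimal input is written as a
function of the next state, the quadratic form in their inequality telescopes
along closed-loop solutions. The proof also supplies an explicit Lyapunov
function. We then replace the trace computations in the analysis of their
policy iteration algorithm by the classical policy improvement argument and
convexity.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sect:introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Without discounting, stabilizability and detectability make the linear
quadratic regulator (LQR) stabilizing \cite{Kucera,Lewis}. This guarantee
survives for discount factors $\gamma$ near $1$, but it can be lost for
smaller ones \cite{Postoyan}, see also \cite{Gaitsgory,Zanon}. For a fixed
$\gamma\in[0,1]$, a stabilizable system and positive definite weights, de
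Brusse et al.\ gave a sufficient stability condition in terms of the optimal
value function \cite[Theorem~1]{deBrusse}. On their example, it is reported to
hold for $\gamma\geq0.30$, against $\gamma\geq0.97$ for the earlier condition
of \cite{Zhao}. We regard this theorem as the main result of \cite{deBrusse}.

The only earlier proof that we know is the original one, which is modeled on
\cite{Kucera}. It rewrites the Riccati equation, transforms the closed-loop
matrix with the matrix inversion lemma, and assumes that an unstable
eigenvalue exists. A bilinear expression in the eigenvector is then computed
in two ways, and a matrix comparison depending on the eigenvalue gives a
contradiction. No Lyapunov function is produced. This suggests two questions.
\begin{enumerate}
\item[1)] Can stability be read directly from the condition?
\item[2)] Does a similar argument shorten the analysis of the stabilizing
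policy iteration (PI) algorithm of \cite{deBrusse}?
\end{enumerate}

Our main contribution is a positive answer to question 1), with the hypotheses
of \cite[Theorem~1]{deBrusse} unchanged. The optimal input is a function of
the \emph{next} state. Its cost can therefore be merged with the discounted
cost-to-go into a single quadratic function of that state. The matrix in the
condition of \cite{deBrusse} turns out to be exactly the one-step decrease of
this function. The proof thus reduces to one derivative, one substitution and
a telescoping sum.

The ingredients are known. The relation between the input and the next state
is the stationarity condition of discrete-time optimal control \cite{Lewis}.
The resulting form of the Riccati equation appears, without discounting, in
Chiang \cite[Section~3.1]{Chiang} and in Chiang and Fan \cite[Lemma~2.2 and
proof of Theorem~2.5]{ChiangFan}. In \cite[Theorem~3.1]{Chiang}, it gives
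stability with the Riccati solution itself as the Lyapunov matrix. Adding a
term to a value function to obtain a Lyapunov function is also an established
technique, see \cite{Grimm,Postoyan,Zanon} and \cite[Theorem~2]{deBrusse}.
What we add is the observation that taking the cost of the previous input as
this extra term gives precisely the condition of \cite[Theorem~1]{deBrusse}.

For question 2), we reprove \cite[Theorem~5]{deBrusse} by combining convexity
with the textbook policy improvement argument \cite{Bertsekas,Hewer}. We claim
no new method there. The designs based on linear matrix inequalities in
\cite[Theorems~3 and~4]{deBrusse} are separate results and are not treated.

Sections~\ref{sect:notation} and~\ref{sect:problem} fix the notation and the
setting. The main proof is in Section~\ref{sect:stability}, PI is the subject
of Section~\ref{sect:pi}, and Section~\ref{sect:conclusion} concludes.

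%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation}\label{sect:notation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All vectors and matrices are real. We write $\Z_{\geq0}$ and $\Z_{>0}$ for the
non-negative and the positive integers. The symbols $\succ$ and $\succeq$
refer to the positive definite and semi-definite orders on symmetric matrices,
and $\diag(a,b)$ is the diagonal matrix with entries $a$ and $b$. A square
matrix $F$ is Schur when its spectral radius is less than $1$ or,
equivalently, when $F^kx\to0$ as $k\to\infty$ for every vector $x$. We set
$0^0:=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}\label{sect:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Discounted LQR}

Fix $\gamma\in[0,1]$. The system has state $x_k\in\R^n$, input $u_k\in\R^m$
and dynamics
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad k\in\Z_{\geq0}.
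\end{equation}
The cost to be minimized is
\begin{equation}\label{eq:cost}
\sum_{k=0}^{\infty}\gamma^k\ell(x_k,u_k),\qquad
\ell(x,u):=x^\top Qx+u^\top Ru,
\end{equation}
and $J_\gamma(x_0,K)$ denotes its value under the feedback $u_k=Kx_k$. Our
assumptions are those of \cite{deBrusse}.

\begin{sass}[SA1]
The set $\mathcal K_1$ of gains $K\in\R^{m\times n}$ for which $A+BK$ is Schur
is non-empty.\hfill$\Box$
\end{sass}

\begin{sass}[SA2]
The weights are symmetric and satisfy $Q\succ0$ and $R\succ0$.\hfill$\Box$
\end{sass}

Under SA1 and SA2, the Riccati equation
\begin{multline}\label{eq:riccati}
P_\gamma=Q+\gamma A^\top P_\gamma A\\
-\gamma^2A^\top P_\gamma B(R+\gamma B^\top P_\gamma B)^{-1}B^\top P_\gamma A
\end{multline}
has a unique solution $P_\gamma\succ0$, the optimal value function is
$x\mapsto x^\top P_\gamma x$, and the optimal gain is
$K_\gamma:=\Gamma(P_\gamma)$, where
\begin{equation}\label{eq:gain}
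\Gamma(P):=-\gamma(R+\gamma B^\top PB)^{-1}B^\top PA,
\end{equation}
see \cite{Kucera,Bertsekas}. These facts serve only to define $P_\gamma$ and
$K_\gamma$.

Let us recall why \eqref{eq:riccati} is the Bellman equation. For $P\succeq0$,
put
\begin{equation}\label{eq:H}
H_P(x,u):=\ell(x,u)+\gamma(Ax+Bu)^\top P(Ax+Bu).
\end{equation}
This equals $x^\top(Q+\gamma A^\top PA)x+2u^\top b+u^\top Nu$, with
$b=\gamma B^\top PAx$ and $N=R+\gamma B^\top PB\succ0$. It is thus convex in
$u$ and minimal at $u=-N^{-1}b=\Gamma(P)x$, where the last two terms add up to
$-b^\top N^{-1}b$. So \eqref{eq:riccati} says that, for every $x\in\R^n$,
\begin{equation}\label{eq:bellman}
x^\top P_\gamma x=\min_{u\in\R^m}H_{P_\gamma}(x,u)
=H_{P_\gamma}(x,K_\gamma x).
\end{equation}

\subsection{Objectives}

A finite cost \eqref{eq:cost} forces $\gamma^{k/2}x_k\to0$, which leaves room
for $x_k$ to diverge when $\gamma<1$. Our first goal is to show directly that
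the condition of \cite{deBrusse} gives $K_\gamma\in\mathcal K_1$. The second
is to show that the PI algorithm of \cite{deBrusse}, which is constrained to
remain in $\mathcal K_1$, is well defined and never increases the cost.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability analysis based on the next state}\label{sect:stability}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The following statement is \cite[Theorem~1]{deBrusse}.

\begin{thm}\label{thm:main}
Under SA1 and SA2, let $\gamma\in[0,1]$ be such that
\begin{equation}\label{eq:condition}
M_\gamma:=\gamma^2P_\gamma BR^{-1}B^\top P_\gamma+Q+(\gamma-1)P_\gamma\succ0.
\end{equation}
Then $K_\gamma\in\mathcal K_1$.\hfill$\Box$
\end{thm}

\begin{proof}
Let $S_\gamma:=\gamma P_\gamma+\gamma^2P_\gamma BR^{-1}B^\top P_\gamma
\succeq0$, so that $M_\gamma=S_\gamma-(P_\gamma-Q)$. Take any solution to
\eqref{eq:sys} with $u_k=K_\gamma x_k$. The gradient of
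$H_{P_\gamma}(x_k,\cdot)$ vanishes at its minimizer $u_k$, that is,
\begin{equation}\label{eq:stationary}
u_k=-\gamma R^{-1}B^\top P_\gamma x_{k+1}.
\end{equation}
Substituting this in \eqref{eq:bellman} gives
\begin{equation}\label{eq:key}
\begin{aligned}
x_k^\top(P_\gamma-Q)x_k
&=u_k^\top Ru_k+\gamma x_{k+1}^\top P_\gamma x_{k+1}\\
&=x_{k+1}^\top S_\gamma x_{k+1}.
\end{aligned}
\end{equation}
Hence $x_k^\top M_\gamma x_k=x_k^\top S_\gamma x_k-x_{k+1}^\top S_\gamma
x_{k+1}$, and summing yields
$\sum_{k\geq0}x_k^\top M_\gamma x_k\leq x_0^\top S_\gamma x_0$. Since
$M_\gamma\succ0$, we get $x_k\to0$ for every $x_0$.
\end{proof}

The proof explains what \eqref{eq:condition} means. With
$F_\gamma:=A+BK_\gamma$, it shows that
\begin{equation}\label{eq:stein}
M_\gamma=S_\gamma-F_\gamma^\top S_\gamma F_\gamma,
\end{equation}
whether or not $M_\gamma\succ0$. In particular, $S_\gamma\succeq M_\gamma$.
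Condition \eqref{eq:condition} therefore holds \emph{if and only if}
$x\mapsto x^\top S_\gamma x$ is a strict Lyapunov function for the optimal
closed loop. The necessary and sufficient condition of
\cite[Theorem~2]{deBrusse} asks for a symmetric $X$ such that
$\gamma P_\gamma+X$ defines such a function. Theorem~\ref{thm:main}
corresponds to the explicit choice
$X=\gamma^2P_\gamma BR^{-1}B^\top P_\gamma$.

Identity \eqref{eq:stein} also relates the two proofs. The original one takes
eleven displayed steps \cite[(14)--(24)]{deBrusse}, and the equality
\cite[(22)]{deBrusse} that it eventually contradicts is \eqref{eq:stein}
evaluated at an eigenvector. By \eqref{eq:key}, the identity holds at every
vector. This removes the eigenvectors, the contradiction and the matrix
comparison, while \eqref{eq:stationary} replaces the matrix inversion lemma.

\begin{rem}\label{rem:nonlinear}
As the proof is not spectral, it does not need a linear drift. Consider
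$x_{k+1}=f(x_k)+Bu_k$ with stage cost $q(x)+u^\top Ru$ and $R\succ0$. Suppose
that a differentiable function $V\geq0$ on $\R^n$ satisfies
\[
V(x)=q(x)+\min_{u\in\R^m}\big[u^\top Ru+\gamma V(f(x)+Bu)\big],
\]
and let $u_k$ attain the minimum at $x_k$. Then
$2Ru_k=-\gamma B^\top\nabla V(x_{k+1})$, and \eqref{eq:key} becomes
$V(x_k)-q(x_k)=W(x_{k+1})$ with
\[
W:=\gamma V+\tfrac{\gamma^2}{4}\nabla V^\top BR^{-1}B^\top\nabla V\geq0.
\]
If there is $c>0$ such that $W(x)+q(x)-V(x)\geq c\,x^\top x$ for all $x$, the
same sum gives $c\sum_kx_k^\top x_k\leq W(x_0)$, and so
$x_k\to0$.\hfill$\Box$
\end{rem}

We finally compare \eqref{eq:condition} with the condition of \cite{Zhao},
stated in \cite[(25)]{deBrusse} as
\begin{equation}\label{eq:zhao}
M'_\gamma:=K_\gamma^\top RK_\gamma+Q+(\gamma-1)P_\gamma\succ0.
\end{equation}
Whether \eqref{eq:zhao} implies \eqref{eq:condition} is left open in
\cite{deBrusse}. By \eqref{eq:bellman},
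$M'_\gamma=\gamma P_\gamma-\gamma F_\gamma^\top P_\gamma F_\gamma$, so the two
conditions test different Lyapunov candidates. The next example shows that
neither implies the other, for any $\gamma\in(0,1)$.

\begin{Example}\label{ex:incomparable}
Let $\gamma\in(0,1)$, $B=[1\ \ 0]^\top$ and $R=\gamma$. SA1 and SA2 hold in
both cases below, as $A$ is nilpotent and $Q\succ0$. The values of $P_\gamma$
are verified by substitution in \eqref{eq:riccati}.
\begin{enumerate}
\item[(i)] For $A=\big[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\big]$ and
$Q=\diag(1,1-\gamma)$, we have $P_\gamma=\diag(1,1+\gamma)$ and
$K_\gamma=[0\ \ {-1}]$. Then $M'_\gamma=\diag(\gamma,\gamma^2)$ and
$M_\gamma=\diag(2\gamma,\gamma^2-\gamma)$, so \eqref{eq:zhao} holds and
\eqref{eq:condition} fails.
\item[(ii)] For $A=\big[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\big]$ and
$Q=\diag(1-\gamma,1)$, we have $P_\gamma=\diag(1,1)$ and $K_\gamma=0$. Then
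$M'_\gamma=\diag(0,\gamma)$ and $M_\gamma=\diag(\gamma,\gamma)$, so
\eqref{eq:condition} holds and \eqref{eq:zhao} fails.\hfill$\Box$
\end{enumerate}
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Recursively stabilizing policy iteration}\label{sect:pi}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

To handle the case $K_\gamma\notin\mathcal K_1$, \cite[Algorithm~1]{deBrusse}
shortens the PI step so as to keep the gain stabilizing. It starts from
$K_0\in\mathcal K_1$. Each gain $K_j$ is evaluated by solving
\begin{equation}\label{eq:evaluation}
P_j=Q+K_j^\top RK_j+\gamma(A+BK_j)^\top P_j(A+BK_j),
\end{equation}
where integer subscripts now count iterations. For $j\in\Z_{>0}$, the new gain
is
\begin{equation}\label{eq:improvement}
K_j=(1-\alpha_j)K_{j-1}+\alpha_j\Gamma(P_{j-1}),
\end{equation}
with any $\alpha_j\in(0,1]$ for which $K_j\in\mathcal K_1$. The following
statement is \cite[Theorem~5]{deBrusse}.

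\begin{thm}\label{thm:pi}
Under SA1 and SA2, let $\gamma\in[0,1]$ and $K_0\in\mathcal K_1$. At each
iteration $j\in\Z_{>0}$:
\begin{enumerate}
\item[(i)] an admissible $\alpha_j$ exists, and \eqref{eq:evaluation} then has
a unique solution;
\item[(ii)] for every admissible $\alpha_j$, we have $P_j\preceq P_{j-1}$ and
$J_\gamma(x_0,K_j)\leq J_\gamma(x_0,K_{j-1})$ for all
$x_0\in\R^n$.\hfill$\Box$
\end{enumerate}
\end{thm}

\begin{proof}
(i) Whenever $F:=A+BK_j$ is Schur, iterating \eqref{eq:evaluation} shows that
its unique solution is the convergent series
$\sum_{k\geq0}\gamma^k(F^k)^\top(Q+K_j^\top RK_j)F^k$. Thus $P_j\succeq0$ and
$x_0^\top P_jx_0=J_\gamma(x_0,K_j)$. The set $\mathcal K_1$ is open, by
continuity of the spectral radius. If it contains $K_{j-1}$, it therefore
contains $K_j$ for all small $\alpha_j>0$, and (i) follows by induction.

(ii) Write $P:=P_{j-1}$ and let $x\in\R^n$. By \eqref{eq:evaluation}, the
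convex function $H_P(x,\cdot)$ equals $x^\top Px$ at $K_{j-1}x$, and it is no
larger at its minimizer $\Gamma(P)x$. As $K_jx$ lies between these two points,
$H_P(x,K_jx)\leq x^\top Px$. Along a solution to \eqref{eq:sys} with
$u_k=K_jx_k$, this gives
\[
\gamma^k\ell(x_k,u_k)\leq
\gamma^kx_k^\top Px_k-\gamma^{k+1}x_{k+1}^\top Px_{k+1}.
\]
Summing over $k$ and using $P\succeq0$, we obtain
$x_0^\top P_jx_0=J_\gamma(x_0,K_j)\leq x_0^\top Px_0=J_\gamma(x_0,K_{j-1})$.
\end{proof}

\begin{rem}
The continuity argument in (i) is that of \cite{deBrusse}. The saving is in
(ii), where \cite{deBrusse} uses two dual Lyapunov equations and a trace
formula for the difference of costs. Mixing a policy with its greedy update is
the idea behind conservative PI \cite{Kakade}. Related monotonicity properties
of the value matrix for the undiscounted LQR are proved in
\cite{Hewer,Bu}.\hfill$\Box$
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
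\section{Conclusion}\label{sect:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The condition of \cite[Theorem~1]{deBrusse} expresses the strict decrease of a
quadratic function that equals, along optimal solutions, the discounted
optimal value plus the cost of the previous input. Stability follows by
summing the decrements. A natural next step is to find conditions on the data
of a nonlinear problem under which the hypotheses of
Remark~\ref{rem:nonlinear} can be checked without computing the value
function.

\end{document}
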